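\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EL}{\mathsf{EL}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\f}[1]{\mathsf{#1}}

\title{Fragments of Discrete Linear Ensemble Logic:\\
$\Sigma^1_1$-Completeness without Disjunction,\\
and Classification by Variables and Prefixes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Droste and Zhang proved that satisfiability for discrete linear Ensemble Logic
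$\EL(\Nat)$ is $\Sigma^1_1$-complete. We show that this already holds for sentences
$\forall x\,\exists y\,\theta$ in which $\theta$ is a conjunction of displaced literals
of a single proposition, with no disjunction and no bounded modality. The sentence can be
fixed up to one numeral, and only two of its literals are positive; for such sentences
with one positive literal the problem is decidable. We then classify the fragments in
negation normal form that have conjunction, displacement, and any chosen subset of
$\vee,\Diamond,\Box$. With one reusable variable, satisfiability is
$\Sigma^1_1$-complete if the subset is non-empty and decidable if it is empty. For each
subset and each fixed quantifier prefix, with numerals in binary, satisfiability of prenex
sentences is in P or is complete for one of NP, NEXPTIME, EXPSPACE, $\Sigma^0_1$,
$\Pi^0_1$, $\Sigma^0_2$, and $\Sigma^1_1$, and we determine which. The last case occurs
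exactly when a universal quantifier precedes an existential one. All these lower bounds
hold with one proposition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of a clinical protocol is a list of requirements: in every treatment cycle some event
must occur, and other events are excluded at prescribed distances from it. Zhang
introduced Ensemble Logic~\cite{zhang} to express metric constraints of this kind. Its
discrete version $\EL(\Nat)$ describes $\omega$-words by displacement $\varphi_u$, window
modalities $\Diamond_t$ and $\Box_t$, and quantifiers over the numbers in the subscripts.

Droste and Zhang~\cite{dz} proved that satisfiability for $\EL(\Nat)$ is
$\Sigma^1_1$-complete. Their reduction uses one proposition for each state of a counter
machine, several variables, boxes of variable length, and disjunction. One might still
hope to test the consistency of a bare list of requirements, with no alternatives and no
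windows. Our main theorem shows that such lists have the complexity of the whole logic.
It suffices to consider sentences
\begin{equation}\label{eq:shape}
\forall x\,\exists y\,\bigl(p_{u_1}\wedge p_{u_2}\wedge
  \neg p_{v_1}\wedge\dots\wedge\neg p_{v_k}\wedge\neg p_n\bigr),
\end{equation}
where the terms $u_i,v_j$ are fixed and the numeral $n$ is the only input.

\paragraph*{Contributions}
We work in negation normal form. Conjunction and displacement are always allowed, and
$O\subseteq\{\vee,\Diamond,\Box\}$ is the set of further operators.
\begin{enumerate}
\item We prove $\Sigma^1_1$-completeness for the sentences~\eqref{eq:shape}, and
decidability for sentences of this shape with one positive literal (\S\ref{sec:main}).
\item We prove that the one-variable fragment is $\Sigma^1_1$-complete for every
non-empty $O$ and decidable for $O=\emptyset$. This settles decidability for every $O$
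and every number of variables (\S\ref{sec:onevar}).
\item We classify satisfiability for every $O$ and every fixed quantifier prefix
(Table~\ref{tab:prefix}, \S\ref{sec:prefix}). In particular, one existential quantifier
followed by an arbitrary quantifier-free formula gives an EXPSPACE-complete problem.
\end{enumerate}

\begin{table}[ht]
\caption{Satisfiability for a fixed prefix, with numerals in binary. Every entry other
than ``in P'' is a completeness result.}\label{tab:prefix}
\centering\small\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Prefix} & $O\subseteq\{\Box\}$ & $\emptyset\ne O\subseteq\{\vee,\Diamond\}$
 & $\{\Box\}\subsetneq O$\\
\midrule
empty & in P & NP & NEXPTIME\\
$\exists$ & in P & NP & EXPSPACE\\
$\exists^k$, $k\ge2$ & in P & NP & $\Sigma^0_1$\\
$\forall^l$, $l\ge1$ & in P & $\Pi^0_1$ & $\Pi^0_1$\\
$\exists^k\forall^l$, $k,l\ge1$ & NP & $\Sigma^0_2$ & $\Sigma^0_2$\\
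containing $\forall\exists$ & $\Sigma^1_1$ & $\Sigma^1_1$ & $\Sigma^1_1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:back}

\subsection{Requirements without alternatives}\label{sec:clash}

The sentence $\forall x\,\exists y\,(p_{28x+y}\wedge\neg p_{28x+y+1})$ asks, for each
four-week cycle, for a visit on or after its first day that is followed by a day of rest.
To satisfy it one chooses a schedule $y=f(x)$ that never both requires and prohibits a
visit on the same day.

In general, let $\theta(x,y)$ be a conjunction of formulas $p_u$ and $\neg p_v$. A
\emph{clash} of a function $f:\Nat\to\Nat$ is an equality $u(x',f(x'))=v(x,f(x))$, where
$x,x'\in\Nat$ and $p_u$ and $\neg p_v$ are conjuncts. Then
$\forall x\,\exists y\,\theta$ is satisfiable iff some $f$ has no clash. Indeed, the
witnesses in a model form such a function. Conversely, given $f$, make $p$ true exactly
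at the required positions.

For $\Sigma^1_1$-hardness the single witness $y$ has two jobs. It must make the finite
choices of a computation, and it must search without bound for the next recurrence. With
no disjunction, every literal applies to both kinds of witness. We keep the two kinds
apart by congruences.

\subsection{Comparison with earlier lower bounds}

The logic $\EL(\Nat)$ embeds into Presburger arithmetic with unary predicates~\cite{dz},
and the closest earlier results concern that language. Downey~\cite{downey} proved
undecidability with one predicate. Halpern~\cite{halpern} proved that satisfiability is
$\Sigma^1_1$-complete, and Speranski~\cite{speranski} gave another proof. Horbach, Voigt,
and Weidenbach~\cite{hvw} obtained $\Pi^0_1$-completeness for universal sentences and
$\Sigma^1_1$-completeness for $\forall^*\exists^2$-sentences. Voigt's thesis~\cite{voigt}
develops these encodings further, economising in particular on variables.

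To our knowledge, all earlier encodings use implications, and hence disjunction. Read as
a first-order sentence, \eqref{eq:shape} has two quantifiers and a conjunction of literals
$P(u)$ and $\neg P(v)$, with no equality or order atoms. Theorem~\ref{thm:main} therefore
strengthens the $\Sigma^1_1$ lower bounds of~\cite{halpern,hvw} as well as that
of~\cite{dz}.

Classification by prefixes follows the classical decision problem~\cite{bgg}. In
Table~\ref{tab:prefix}, the NP upper bound of the middle column is from~\cite{dz}. The
lower bounds above the last row adapt familiar reductions to our restricted syntax;
compare~\cite{downey,hvw,voigt} for universal sentences and~\cite{ps} for constant
windows. The main new ingredients are the last row, the one-variable dichotomy, and the
EXPSPACE upper bound.

\section{Syntax and Semantics}\label{sec:syntax}

\begin{definition}[The logic~\cite{zhang,dz}]
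\emph{Terms} are sums of variables and binary numerals. For a constant $a\in\Nat$, the
notation $au$ abbreviates a sum of $a$ copies of $u$. \emph{Formulas} over a finite set
$\mathcal P$ of propositions are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi_u
\mid\Diamond_t\varphi\mid\Box_t\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi,
\]
where $t$ is positive under every assignment. They are evaluated at a position $i$ of a
word $\alpha:\Nat\to2^{\mathcal P}$, with variables ranging over $\Nat$. The atom $p$
holds if $p\in\alpha(i)$, and $\varphi_u$ holds if $\varphi$ holds at $i+u$. The formulas
$\Diamond_t\varphi$ and $\Box_t\varphi$ hold if $\varphi$ holds at some, respectively
every, position of $[i,i+t)$. Quantifiers do not change the position. A closed formula,
or \emph{sentence}, is \emph{satisfiable} if it holds at position $0$ of some word.
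\end{definition}

Displacement binds more tightly than quantifiers. Thus the subscript of
$\exists x\,\varphi_x$ is bound, while that of $(\exists x\,\varphi)_x$ is free. We read
$\neg p_u$ as $(\neg p)_u$.

\begin{definition}[Fragments]
For $O\subseteq\{\vee,\Diamond,\Box\}$, the fragment $\EL[O]$ consists of the formulas
built from literals by conjunction, displacement, quantifiers, and the operators in $O$.
Its formulas with at most $k$ variable names, which may be requantified, form $\EL^k[O]$.
For $\pi\in\{\exists,\forall\}^*$, its sentences that consist of the prefix $\pi$ and a
quantifier-free formula form $\EL[\pi,O]$.
\end{definition}

We freely use the following consequences of the semantics. Displacements add up, and they
commute with connectives, with modalities, and with quantifiers that capture no variable.
Boxes distribute over conjunction. Moreover
$\Box_s\Box_{t+1}\varphi\equiv\Box_{s+t}\varphi$, and likewise for diamonds. For a
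numeral $c$,
\begin{equation}\label{eq:unfold}
\Diamond_c\varphi\equiv\bigvee_{h<c}\varphi_h.
\end{equation}

\begin{proposition}[Droste--Zhang~\cite{dz}]\label{prop:dz}
Satisfiability for $\EL(\Nat)$ is in $\Sigma^1_1$. For sentences of
$\EL[\{\vee,\Diamond\}]$ without universal quantifiers it is in $\mathrm{NP}$.
\end{proposition}

All our upper bounds allow $\mathcal P$ to be part of the input. Hardness refers to
many-one reductions, which run in polynomial time for NP, NEXPTIME, and EXPSPACE.

\section{\texorpdfstring{$\Sigma^1_1$}{Sigma11}-Hardness via Affine Colourings}
\label{sec:main}

A \emph{domino system} $\mathcal D=(T,H,V,I,G)$ has a finite set $T$ of tiles, relations
$H,V\subseteq T^2$, and sets $I,G\subseteq T$. A \emph{tiling} of $\Nat^2$, or of a
rectangle $[0,w)\times[0,h)$ with $w,h\ge2$, is a map $\tau$ into $T$ such that
$\tau(0,0)\in I$ and, wherever defined,
\[
(\tau(i,j),\tau(i+1,j))\in H,\qquad(\tau(i,j),\tau(i,j+1))\in V.
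\]
A tiling of $\Nat^2$ is \emph{recurrent} if infinitely many points have a tile in $G$. A
tiling of a rectangle is \emph{accepting} if $\tau(w-1,h-1)\in G$.

\begin{lemma}[Domino problems~\cite{hps,harel,veb,schw}]\label{lem:domino}\leavevmode
\begin{enumerate}[label=\textbf{(\roman*)}]
\item The existence of a tiling of $\Nat^2$ is $\Pi^0_1$-hard, that of a non-recurrent
one is $\Sigma^0_2$-hard, and that of a recurrent one is $\Sigma^1_1$-hard.
\item For some fixed $\mathcal D$ and tile $t_*$, the set of $e$ such that $\mathcal D$
has a recurrent tiling with $\tau(e,0)=t_*$ is $\Sigma^1_1$-hard.
\item The existence of an accepting tiling is $\mathrm{NEXPTIME}$-hard if $w$ and $h$ are
given in binary, $\mathrm{EXPSPACE}$-hard if only $w$ is given in binary, and
$\Sigma^0_1$-hard if neither is given.
\end{enumerate}
\end{lemma}

These forms come from the standard simulation in which row $j$ displays the $j$th
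configuration of a Turing machine. For (i) and (ii), $G$ consists of the tiles showing
the head in a distinguished state. Part (i) then expresses non-halting, finiteness of an
r.e.\ set (enter that state whenever a new element is listed), and the
$\Sigma^1_1$-complete recurrence problem for nondeterministic machines~\cite{hps}. For
(ii), take a universal nondeterministic machine with unary input. Let the bottom row hold
an input of any length, possibly infinite, and let $t_*$ be its end marker. For (iii),
the border conditions of~\cite{veb,schw} become corner conditions once each tile is
flagged with the sides that it touches.

We first move the grid onto the line by the coding $(i,j)\mapsto2^i3^j$, familiar from
Minsky~\cite{minsky} and Conway~\cite{conway}.

\begin{definition}[Affine systems]
An \emph{affine system} $S$ has a set $C=\{0,\dots,m-1\}$ of colours, a subset
$G\subseteq C$, and finitely many \emph{rules} $(a,b,E)$ with $a,b\in\Nat$ and
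$E\subseteq C^2$. A \emph{solution} is a map $g:\Nat\to C$ with $(g(u),g(au+b))\in E$ for
every rule and every $u$. It is \emph{recurrent} if $g(u)\in G$ for infinitely many $u$.
\end{definition}

\begin{lemma}[From the grid to the line]\label{lem:affine}
From $\mathcal D$ and a tile $t_*$ one can compute an affine system $S$ and a colour
$\circ$ with the following properties.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item $S$ has a recurrent (non-recurrent) solution iff $\mathcal D$ has a recurrent
(non-recurrent) tiling of $\Nat^2$.
\item For every $e$, $S$ has a recurrent solution with $g(5\cdot2^e)\ne\circ$ iff
$\mathcal D$ has a recurrent tiling with $\tau(e,0)=t_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=\{\circ,\bullet\}$ consist of two new colours. Number the elements of
$C=T\cup B$, and keep $G$. Each of the following requirements on all $u$ is expressed by
rules:
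\begin{gather*}
g(1)\in I,\qquad g(0),\ g(6u+5),\ g(6u+7)\in B,\qquad
g(5u)=\bullet\ \Rightarrow\ g(u)=t_*,\\
(g(u),g(2u))\in H\cup B^2,\qquad(g(u),g(3u))\in V\cup B^2.
\end{gather*}
Every positive integer is $2^i3^jr$, where $r$ is $1$ or has the form $6u+5$ or $6u+7$.
Hence a solution takes values in $T$ exactly at the numbers $2^i3^j$, and
$\tau(i,j)=g(2^i3^j)$ is a tiling. If $g(5\cdot2^e)\ne\circ$, then this colour is
$\bullet$, so $\tau(e,0)=t_*$. Conversely, a tiling becomes a solution if all other
numbers get the colour $\circ$. If $\tau(e,0)=t_*$, we may change $g(5\cdot2^e)$ to
$\bullet$. Both constructions preserve recurrence and non-recurrence.
\end{proof}

\begin{theorem}[$\Sigma^1_1$-completeness without disjunction]\label{thm:main}
There is a fixed conjunction $\theta(x,y)$ of displaced literals of one proposition $p$,
exactly two of them positive, such that
\[
\{\,n\in\Nat\mid\forall x\,\exists y\,(\theta\wedge\neg p_n)\text{ is satisfiable}\,\}
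\]
is $\Sigma^1_1$-complete.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:dz}. Apply Lemma~\ref{lem:affine} to the fixed
system of Lemma~\ref{lem:domino}(ii), obtaining $S$ with $m$ colours. Put $L=3m+2$ and
$M=3Lm$, and let
\[
\lambda(x,y)=M(3x+5)+Ly.
\]
Let $\mathcal U$ consist of the four terms
\[
4y,\qquad4y+4+12m,\qquad6x+4y+8+12m,\qquad6x+4y+6+12m.
\]
Let $\mathcal V$ consist of the terms
\begin{align}
&M(3ax+6b+5)+3Lt-3s+y&&\text{for each rule }(a,b,E)\text{ and }(s,t)\in C^2\setminus E,
\label{eq:rule}\\
&M(3x+2y)+3Lt&&\text{for each }t\in C\setminus G.\label{eq:pointer}
\end{align}
The constant part of~\eqref{eq:rule} is positive, since $M>3s$. Define
\[
\theta:=p_{12x+12m}\wedge p_{2\lambda+1}\wedge\bigwedge_{v\in\mathcal U}\neg p_v
\wedge\bigwedge_{\mu\in\mathcal V}\neg p_{2\mu+1}.
\]
Given $e$, put $u_0=5\cdot2^e$, $\mu_0=M(6u_0+5)+3Lc_0$, and $n=2\mu_0+1$, where $c_0$ is
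the number of the colour $\circ$. We determine the functions $f$ that have no clash for
$\theta\wedge\neg p_n$, in the sense of \S\ref{sec:clash}.

\smallskip\noindent\textbf{Even positions.}
Whatever $f$ is, the required even positions are the multiples of $12$ from $12m$ on. The
four terms of $\mathcal U$ take such a value exactly in the following respective cases,
with congruences modulo $3$:
\[
y\equiv0\text{ and }y\ge3m;\qquad y\equiv2;\qquad
x\text{ even and }y\equiv1;\qquad x\text{ odd and }y\equiv0.
\]
So there is no even clash iff, for some $g:\Nat\to C$ and $d:\Nat\to\Nat$,
\begin{equation}\label{eq:f}
f(2u)=3g(u),\qquad f(2u+1)=3d(u)+1\qquad(u\in\Nat).
\end{equation}

\noindent\textbf{Odd positions.}
Assume~\eqref{eq:f}. An odd clash is an equality $\mu(x,y)=\lambda(x',y')$ with $y=f(x)$,
$y'=f(x')$, and $\mu\in\mathcal V\cup\{\mu_0\}$. Modulo $3$, the left side is $0$ or $1$,
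and the right side is $2y'$, which is $0$ or $2$. Both sides are therefore divisible by
$3$. Thus $x'=2u'$ for some $u'$, and the right side is
\begin{equation}\label{eq:target}
M(6u'+5)+3Lg(u'),\qquad\text{where }0\le3Lg(u')<M.
\end{equation}
There are three cases.
\begin{itemize}
\item Let $\mu$ be a term~\eqref{eq:rule}. Divisibility by $3$ forces $x=2u$ and
$y=3g(u)$. Reduction modulo $3L$ gives $g(u)\equiv s\pmod L$, so $g(u)=s$. The left side
is then $M(6(au+b)+5)+3Lt$. Comparing quotient and remainder modulo $M$
with~\eqref{eq:target}, we see that $\mu$ causes a clash iff $g(u)=s$ and $g(au+b)=t$ for
some $u$.
\item Let $\mu$ be a term~\eqref{eq:pointer}. Equality with~\eqref{eq:target} means
$g(u')=t$ and $3x+2y=6u'+5$. The latter forces $x=2u+1$, and then
$3x+2y=6(u+d(u))+5$. So $\mu$ causes a clash iff $g(u+d(u))=t$ for some $u$.
\item The constant $\mu_0$ causes a clash iff $g(u_0)=\circ$.
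\end{itemize}

\smallskip
Hence $f$ has no clash iff it has the form~\eqref{eq:f}, where $g$ is a solution,
$g(u_0)\ne\circ$, and $g(u+d(u))\in G$ for all $u$. A suitable $d$ exists iff $g$ is
recurrent. By Lemmas~\ref{lem:affine}(ii) and~\ref{lem:domino}(ii), the map $e\mapsto n$
proves $\Sigma^1_1$-hardness.
\end{proof}

The number of positive literals is optimal.

\begin{proposition}[One positive literal]\label{prop:onepos}
Satisfiability is decidable for sentences
$\forall x\,\exists y\,(p_\lambda\wedge\bigwedge_j\neg p_{\mu_j})$ with arbitrary terms
$\lambda,\mu_j$.
\end{proposition}

\begin{proof}
Truth in a given Presburger-definable word is decidable, and in any model we may shrink
$p$ to the required positions. If $y$ does not occur in $\lambda$, it therefore suffices
to test the word in which $p$ is the range of $\lambda$.

Suppose that $y$ occurs in $\lambda$. Let $Z$ be the union of the ranges of those $\mu_j$
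that do not contain $y$. Every model makes $p$ false on $Z$, and $Z$ is periodic from a
computable threshold $z$ on. Call a value $x$ \emph{tight} if $\lambda(x,y)\notin Z$ for
only finitely many $y$. By periodicity, all these $y$ satisfy $\lambda(x,y)<z$. If
$\lambda$ does not contain $x$ and some value is tight, then all are, and it suffices to
test the words in which $p$ is a subset of $[0,z)$.

In the remaining case the following decidable conditions are necessary. First, all tight
$x$ are below $z$, and they have witnesses $y<z$ with $\lambda(x,y)\notin Z$ and no clash
among them. Second, there are no $x,j$ such that $\lambda(x,y)=\mu_j(x,y)$ for all $y$.
The conditions are also sufficient. Fix the witnesses of the tight values, and treat the
other $x$ in increasing order. Choose $y$ with $\lambda(x,y)\notin Z$, so large that
$\lambda(x,y)\ne\mu_j(x,y)$ for all $j$ and that every term containing $y$ exceeds all
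positions used so far. The resulting function has no clash.
\end{proof}

\section{The One-Variable Fragment}\label{sec:onevar}

\subsection{Disjunction or diamonds}

For colours $C=\{0,\dots,m-1\}$ put $K=2m+3$, and call $[Kj,Kj+K)$ \emph{cell} $j$. A
cell \emph{carries} the colour $t$ if $p$ holds at its offset $2t+3$. It is \emph{well
formed} if $p$ holds at offsets $0,1$ and fails at offsets $2,4,\dots,2m+2$, and the cell
carries at least one colour. For $U\subseteq C$, $E\subseteq C^2$, and terms $u,v$, define
\begin{gather*}
\f{Cell}:=p\wedge p_1\wedge\bigwedge_{i=1}^{m+1}\neg p_{2i}\wedge(\Diamond_{2m}p)_3,
\qquad\f{In}(U):=\bigwedge_{t\in C\setminus U}\neg p_{2t+3},\\
\f{Pair}(E;u,v):=\bigwedge_{(s,t)\in C^2\setminus E}
 \Diamond_2\bigl(\neg p_{Ku+2s+3}\wedge\neg p_{Kv+2t+2}\bigr).
\end{gather*}
An empty conjunction is read as $p$, which is true at the start of a well-formed cell.

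At position $Kj$, the formula $\f{Cell}$ says that cell $j$ is well formed. Assume that
the cells concerned are well formed. Then $\f{In}(U)$ says that cell $j$ carries only
colours from $U$. The formula $\f{Pair}(E;u,v)$ says that $(s,t)\in E$ whenever cell
$j+u$ carries $s$ and cell $j+v$ carries $t$. Indeed, at each of the two points of the
diamond, one literal tests a colour and the other inspects a position where $p$ is known
to fail.

A colouring that obeys such constraints gives a model, by writing one colour in each
cell. A model gives such a colouring, by selecting any one colour from each cell. For an
affine system $S$, put
\[
\Phi_S(x):=\f{Cell}_{Kx}\wedge\bigwedge_{\text{rules }(a,b,E)}\f{Pair}(E;x,ax+b).
\]
The preceding observations prove:

\begin{lemma}[Affine systems in cells]\label{lem:cells}
The sentences
\[
\forall x\,\Phi_S,\qquad
\exists y\,\forall x\,\bigl(\Phi_S\wedge\f{In}(C\setminus G)_{Kx+Ky}\bigr),\qquad
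\forall x\,\bigl(\Phi_S\wedge(\exists x\,\f{In}(G)_{Kx})_{Kx}\bigr)
\]
are satisfiable iff $S$ has, respectively, a solution, a non-recurrent solution, and a
recurrent solution.
\end{lemma}

These sentences lie in $\EL[\{\Diamond\}]$, and~\eqref{eq:unfold} turns them into
sentences of $\EL[\{\vee\}]$. By Lemmas~\ref{lem:domino} and~\ref{lem:affine}, the third
one proves $\Sigma^1_1$-hardness of $\EL^1[\{\Diamond\}]$ and $\EL^1[\{\vee\}]$.

\subsection{Boxes alone}

With one variable, a choice made by a quantifier overwrites the number of the current
cell. We therefore address cells by reflection in markers, which a box can locate.

\begin{theorem}[One variable and boxes]\label{thm:box}
Satisfiability for $\EL^1[\{\Box\}]$ over one proposition is $\Sigma^1_1$-hard.
\end{theorem}

\begin{proof}
We express recurrent tiling using a marker proposition $q$ and diamonds of constant
length, and then eliminate both.

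\smallskip\noindent\textbf{The grid.}
Given $\mathcal D$, use cells with colours $C=T\times\{0,1\}$. Put $\Delta_n=n(n+1)/2$,
and write $\langle n,j\rangle$ for cell $\Delta_n+1+j$, where $0\le j\le n$. This lists
every cell except cell $0$ once. Let $\langle n,j\rangle$ represent the point $(j,n-j)$
if $n$ is even, and $(n-j,j)$ if $n$ is odd. For even $n$, the right and upper neighbours
of $\langle n,n-k\rangle$ are $\langle n+1,k\rangle$ and $\langle n+1,k+1\rangle$. For
odd $n$ these two roles are exchanged. Let
\[
E_0=\{((s,0),(t,1))\mid(s,t)\in H\}\cup\{((s,1),(t,0))\mid(s,t)\in V\},
\]
and define $E_1$ by exchanging $H$ and $V$. Consider the colourings in which
$\langle0,0\rangle$ has a colour in $I\times\{0\}$ and
\begin{equation}\label{eq:zigzag}
\text{the colours of $\langle n,n-k\rangle$ and $\langle n+1,k+\varepsilon\rangle$ form
a pair in $E_\varepsilon$}
\end{equation}
for $0\le k\le n$ and $\varepsilon\in\{0,1\}$. The second component at
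$\langle n,j\rangle$ must be $n\bmod2$. So these colourings correspond exactly to the
tilings of $\Nat^2$.

\smallskip\noindent\textbf{The markers.}
The formula $\f{Gap}(t):=(\Box_{t+1}\neg q)_1\wedge q_{t+2}$ says that the first marker
strictly after the current position is at distance $t+2$. For closed $\chi$, put
\begin{align*}
\f{Next}(\chi)&:=\exists x\,(\f{Gap}(x)\wedge\chi_{x+2}),\\
\f{Mirror}(\chi)&:=\exists x\,(\f{Gap}(x)\wedge\chi_{2x+4}),\\
\f{Grow}&:=\exists x\,(\f{Gap}(x)\wedge\f{Gap}(x+K)_{x+2}),\\
\f{Marks}&:=\f{Gap}(K-2)\wedge\f{Grow}\wedge\forall x\,\f{Next}(\f{Grow})_{Kx}.
\end{align*}
Then $\f{Marks}$ holds at $0$ iff the positive marker positions are exactly $K\Delta_n$
for $n\ge1$. Indeed, the first two conjuncts place the first two markers at $K$ and $3K$.
Suppose that the markers up to $K\Delta_{n+1}$ are correct, where $n\ge1$. The instance
$x=\Delta_{n-1}$ asserts $\f{Grow}$ at $K\Delta_n$, and so places the next marker at
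$K\Delta_{n+2}$. The converse holds because each gap exceeds the previous one by $K$.

\smallskip\noindent\textbf{The constraints.}
Define
\[
\f{Link}(\varepsilon):=\bigwedge_{(s,t)\in C^2\setminus E_\varepsilon}
\Bigl(\Diamond_2\bigl(\neg p_K\wedge
 \f{Mirror}(\neg p_{K\varepsilon+2s+2t+5})\bigr)\Bigr)_{2s+2}.
\]
Assume $\f{Marks}$, and evaluate one conjunct at $Ku$. Write cell $u+1$ as
$\langle n,n-k\rangle$, so that $u=\Delta_{n+1}-1-k$. The points of the diamond are
$i=Ku+2s+2+h$ for $h\in\{0,1\}$. As $2s+2+h\le K-2$, the next marker is $K\Delta_{n+1}$,
at distance at least $2$. Thus $\f{Mirror}$ evaluates its argument at
\[
2K\Delta_{n+1}-i=K(\Delta_{n+1}+1+k)-2s-2-h.
\]
The two literals therefore inspect offset $2s+2+h$ of $\langle n,n-k\rangle$ and offset
$2t+3-h$ of $\langle n+1,k+\varepsilon\rangle$. On well-formed cells, the conjunct says
that the first cell does not carry $s$ or the second does not carry $t$. This
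expresses~\eqref{eq:zigzag}. Hence $\mathcal D$ has a recurrent tiling iff
\begin{align*}
\Psi:={}&\f{Marks}\wedge\f{In}(I\times\{0\})_K\\
&\wedge\forall x\,\bigl(\f{Cell}\wedge\f{Link}(0)\wedge\f{Link}(1)\wedge
\exists x\,\f{In}(G\times\{0,1\})_{Kx}\bigr)_{Kx}
\end{align*}
is satisfiable.

\smallskip\noindent\textbf{Elimination of $q$ and of diamonds.}
Every box in $\Psi$ has the form $\Box_t\neg q$. After writing $\Diamond_{2m}$ as $2m-1$
nested copies of $\Diamond_2$, every diamond has the form $\Diamond_2\chi$ with $\chi$
closed. Encode a word $\alpha$ by a word $\hat\alpha$ over one proposition $r$, replacing
each letter by the twelve bits
\[
1\,1\,1\,0\quad\bar q\,1\,1\,0\quad1\,1\,p\,0,
\]
where $p$ and $\bar q$ stand for the truth values of $p$ and $\neg q$. The encoded words
are defined by a sentence $\f{Frame}:=\forall x\,\gamma_{12x}$, where $\gamma$ is a
conjunction of ten displaced literals.

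Consider $\nu:=\exists x\,(\Box_{x+1}r)_x$, which says at $i$ that $r$ holds throughout
some interval $[i+x,i+2x]$. In $\hat\alpha$ it holds at offsets $0,1,2,5,6,8,9$ of every
block with $x=0$, at offsets $4,7,11$ with $x=1$, and at offset $10$ with $x=2$. At
offset $3$, every $x\ne1$ gives an interval containing a fixed zero, so $\nu$ has the
value $\bar q$ there. Also, at the start of a block, $(\Box_{x+1}r)_5$ holds iff $x\le1$.

Define a translation that commutes with conjunction and quantifiers by
\begin{gather*}
\hat p:=r_{10},\qquad\widehat{\neg p}:=\neg r_{10},\qquad\hat q:=\neg r_4,\qquad
\widehat{\chi_u}:=\hat\chi_{12u},\\
\widehat{\Box_t\neg q}:=\Box_{12t}\nu,\qquad
\widehat{\Diamond_2\chi}:=\exists x\,\bigl((\Box_{x+1}r)_5\wedge\hat\chi_{12x}\bigr).
\end{gather*}
The last clause captures no variable, since $\chi$ is closed. By induction, under every
assignment, a subformula $\chi$ holds at $i$ in $\alpha$ iff $\hat\chi$ holds at $12i$ in
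$\hat\alpha$. So $\f{Frame}\wedge\hat\Psi\in\EL^1[\{\Box\}]$ is satisfiable iff $\Psi$
is, and Lemma~\ref{lem:domino}(i) applies.
\end{proof}

\subsection{The decidable case}

In $\EL^1[\emptyset]$, the witnesses for infinitely recurring demands can be placed far
apart. We show that they need only be compatible with a periodic background.

Define closed formulas called \emph{items} and \emph{bundles} simultaneously. A bundle is
a finite conjunction of items. An item has one of the forms
\[
\ell_b,\qquad\forall x\,\chi_{ax},\qquad\exists x\bigwedge_{a\in A}(\chi^a)_{ax}.
\]
Here $\ell$ is a literal, $b$ is a numeral, $\chi$ and the $\chi^a$ are bundles, the
\emph{slopes} $a$ are positive integers, and $A$ is a finite non-empty set. We write
$\bar\ell$ for the literal complementary to $\ell$.

\begin{lemma}[Normal form]\label{lem:normal}
Every sentence of $\EL^1[\emptyset]$ is effectively equivalent to a bundle.
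\end{lemma}

\begin{proof}
We show by induction that every formula is equivalent to some
$\bigwedge_{a\in A}(\chi^a)_{ax}$ with bundles $\chi^a$ and finite $A\subseteq\Nat$. For
conjunction, merge the bundles with equal $a$. For displacement by $cx+b$, add $c$ to
each $a$ and push $b$ down to the literals. For a quantifier, first move the closed
conjunct $\chi^0$, if present, out of its scope. An existential quantifier then gives an
item or is vacuous, and a universal one distributes over the conjunction. Finally, for a
sentence, set the free occurrences of $x$ to $0$.
\end{proof}

Fix a bundle $\varphi$ and a positive common multiple $N$ of all slopes occurring in it.
From now on, items and bundles are those occurring in $\varphi$.

\begin{definition}[Backgrounds]
A \emph{background} assigns to each $i\in\Nat$ a consistent set $R(i)$ of literals over
the propositions of $\varphi$, with $R(i+N)=R(i)$. Relative to $R$, define recursively:
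\begin{itemize}
\item $\ell_b$ is \emph{certain} at $i$ if $\ell\in R(i+b)$;
\item $\forall x\,\chi_{ax}$ is \emph{certain} at $i$ if all conjuncts of $\chi$ are
certain at $i+an$ for all $n$;
\item $\exists x\bigwedge_a(\chi^a)_{ax}$ is \emph{certain} at $i$ if, for some $n$, each
$\chi^a$ is possible at $i+an$;
\item a bundle is \emph{possible} at $i$ if its quantified conjuncts are certain at $i$
and, for each conjunct $\ell_b$, the item $\bar\ell_b$ is not a conjunct and
$\bar\ell\notin R(i+b)$.
\end{itemize}
\end{definition}

Only residues modulo $N$ matter here, so both notions are computable.

\begin{lemma}[Extraction and realisation]\label{lem:background}\leavevmode
\begin{enumerate}[label=\textbf{(\roman*)}]
\item Given a word, let $R(i)$ consist of the literals true at all but finitely many
positions of $i+N\Nat$. Then every quantified item true at infinitely many positions of
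$i+N\Nat$ is certain at $i$.
\item Let $R$ be any background. Every finite word, of length $n_0$ say, extends to an
$\omega$-word that satisfies $R(i)$ at each $i\ge n_0$ and in which every existential item
holds wherever it is certain.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} We use induction on the item. If $\forall x\,\chi_{ax}$ holds somewhere in
$i+N\Nat$, then for each $n$ the bundle $\chi$ holds at almost all positions of
$i+an+N\Nat$, because $a$ divides $N$. Its literal conjuncts are certain at $i+an$ by the
choice of $R$, and its other conjuncts are so by induction.

For an existential item, infinitely many of the given positions have witnesses with the
same residue $n$ modulo $N$. Each $\chi^a$ then holds at infinitely many positions of
$i+an+N\Nat$. Its quantified conjuncts are certain at $i+an$ by induction. Its literal
conjuncts hold together infinitely often, so they contradict neither each other nor $R$.
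Hence $\chi^a$ is possible at $i+an$.

\textbf{(ii)} Let $b^*$ bound the numerals $b$ of all literal items. Enumerate the pairs
consisting of an existential item and a position $i$ where it is certain. For each pair
in turn, take $n$ as in the definition and increase it by a large multiple of $N$. The
slopes in $A$ are positive and distinct. So we can make the windows $[i+an,\,i+an+b^*]$,
$a\in A$, pairwise disjoint and place them beyond $n_0$ and all earlier windows. Make the
literal conjuncts of each $\chi^a$ true at $i+an$. By possibility these demands agree with
each other and with $R$. After all stages, complete the word from $n_0$ on in accordance
with $R$.

By induction on items, every item holds at each $i\ge n_0$ where it is certain, and an
existential item does so for $i<n_0$ too. Literal items hold by $R$, and universal items
by the induction hypothesis. For an existential item use the chosen $n$. The literal
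conjuncts of $\chi^a$ hold at $i+an$ by construction. Its other conjuncts are certain at
$i+an\ge n_0$, and so hold by induction.
\end{proof}

\begin{theorem}[Decidability]\label{thm:onevar}
Satisfiability for $\EL^1[\emptyset]$ is decidable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal} we may start from a bundle $\varphi$. Rename its variables
apart. Move to the front the existential quantifiers that lie under no universal one, and
then the universal quantifiers that lie under no remaining existential one. This gives
\[
\varphi\equiv\exists\bar y\,\forall\bar z\bigwedge_j(\kappa^j)_{w_j(\bar y,\bar z)},
\]
where each $\kappa^j$ is a literal item or an existential item. Every non-zero
coefficient of $w_j$ divides $N$. Call $j$ \emph{repeated} if $w_j$ contains a variable
from $\bar z$. This is the case whenever $\kappa^j$ is existential. We claim that
$\varphi$ is satisfiable iff there are a background $R$ and values $\bar y$ such that:
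\begin{enumerate}[label=(\alph*)]
\item if $\kappa^j=\ell_b$ and $\kappa^k=\bar\ell_c$, then
$w_j(\bar y,\bar z)+b\ne w_k(\bar y,\bar z')+c$ for all $\bar z,\bar z'$;
\item if $j$ is repeated, then $\kappa^j$ is certain at $w_j(\bar y,\bar z)$ for all
$\bar z$.
\end{enumerate}
There are finitely many backgrounds, and for each of them the existence of $\bar y$ is a
Presburger sentence. So the claim implies the theorem.

Given a model with witnesses $\bar y$, take $R$ from Lemma~\ref{lem:background}(i).
Condition (a) is clear. For repeated $j$, the set of values of $w_j(\bar y,\cdot)$ is
closed under adding $N$. Thus (b) follows from the choice of $R$ for literal items, and
from the lemma for existential items.

Conversely, assume (a) and (b). Choose $n_0$ beyond the finitely many positions inspected
by non-repeated conjuncts. By (a), some word of length $n_0$ meets all demands that the
literal items $\kappa^j$ make on positions below $n_0$. Extend it by
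Lemma~\ref{lem:background}(ii). By (b), their remaining demands belong to $R$, and the
existential items $\kappa^j$ hold wherever required. This is a model of $\varphi$.
\end{proof}

\begin{corollary}[Classification by variables]\label{cor:variables}
Satisfiability for $\EL^k[O]$ is $\Sigma^1_1$-complete, already over one proposition, if
$k\ge2$, or if $k=1$ and $O\ne\emptyset$. In all other cases it is decidable.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:dz}, Lemma~\ref{lem:cells} and the remark following it, and
Theorems~\ref{thm:main}, \ref{thm:box}, and~\ref{thm:onevar}. A sentence without variables
inspects only a computable finite set of positions.
\end{proof}

\section{The Prefix Classes}\label{sec:prefix}

\subsection{Upper bounds}

\begin{proposition}[Prefixes $\exists^k\forall^l$]\label{prop:upper}
Fix $k,l\ge0$, and consider satisfiability for $\EL[\exists^k\forall^l,O]$.
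\begin{enumerate}[label=\textbf{(\roman*)}]
\item It is in $\Sigma^0_2$. It is in $\Pi^0_1$ if $k=0$, in $\Sigma^0_1$ if $l=0$, and in
$\mathrm{NEXPTIME}$ if $k=l=0$.
\item For $O\subseteq\{\Box\}$ it is in $\mathrm{NP}$, and in $\mathrm P$ if moreover
$k=0$ or $l=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the sentence be $\exists\bar y\,\forall\bar z\,\psi$.

\textbf{(i)} Each numerical instance of $\psi$ unfolds effectively into a propositional
formula over the atoms ``$p\in\alpha(i)$''. By compactness, the sentence is satisfiable
iff, for some $\bar y$, every finite set of instances $\psi(\bar y,\bar z)$ is
satisfiable. This gives the three arithmetical bounds. Without variables, only positions
up to the sum of all numerals matter. Guess these exponentially many letters and evaluate
the subformulas bottom-up.

\textbf{(ii)} By the equivalences of \S\ref{sec:syntax}, we can rewrite $\psi$ in
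polynomial time as $\bigwedge_j(\Box_{t_j}\ell^j)_{u_j}$ with literals $\ell^j$. The
sentence is satisfiable iff, for some $\bar y$, complementary literals are never required
on intersecting intervals, that is, iff
\[
\exists\bar y\,\forall\bar z\,\forall\bar z'
\bigwedge_{\ell^i,\,\ell^j\text{ complementary}}
\bigl(u_i+t_i\le u_j'\ \vee\ u_j'+t_j'\le u_i\bigr).
\]
Here a prime denotes substitution of $\bar z'$ for $\bar z$. For Presburger sentences
with a fixed number of variables, truth is in P for one quantifier block
(Scarpellini~\cite{scarpellini}), and in NP for an existential block followed by a
universal one (Gr\"adel~\cite{graedel}).
\end{proof}

For one existential parameter we cut the word into segments whose length is that
parameter, and read them in parallel. This stacking device is known from time-bounded
metric logic~\cite{orw}.

\begin{theorem}[One existential parameter]\label{thm:expspace}
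Satisfiability of sentences $\exists x\,\psi$ with $\psi$ quantifier-free is in
$\mathrm{EXPSPACE}$.
\end{theorem}

\begin{proof}
Write $\psi$ using atoms, $\neg$, $\wedge$, displacement, and $\Box$. Each subscript has
the form $ax+b$. Let $A$ be one plus the sum of all these $a$, and $B$ one plus the sum of
all these $b$. For $x=n$, truth at $0$ depends only on positions below $(A-1)n+B$. The
values $n\le B$ can therefore be checked by enumeration in exponential space.

For $n>B$ only positions below $An$ matter, so we may assume that the word has period
$An$. We take positions modulo $An$ and divide them into $A$ \emph{tracks} $[kn,kn+n)$.
Label each position $i$ with three bits for every subformula $\chi$. The bit $\chi(i)$ is
its truth value. The bit $\chi^-(i)$ says that $\chi$ holds on the track of $i$ strictly
before $i$, and $\chi^+(i)$ says that it holds from $i$ to the end of that track. For
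$i=kn+r$ with $0\le r<n$, these bits satisfy the Boolean clauses and
\begin{align*}
&\chi^-(i)=1\ \text{ if }r=0,\qquad\chi^+(i)=\chi(i)\ \text{ if }r=n-1,\\
&\chi^-(i+1)=\chi^-(i)\wedge\chi(i)\ \text{ and }\
 \chi^+(i)=\chi(i)\wedge\chi^+(i+1)\ \text{ if }r<n-1,\\
&(\chi_{ax+b})(i)=\chi(i+an+b),\\
&(\Box_{ax+b}\chi)(i)=\bigwedge_{j<a}\bigl(\chi^+(i+jn)\wedge\chi^-(i+jn+n)\bigr)
 \wedge\bigwedge_{j<b}\chi(i+an+j).
\end{align*}
By induction on $\chi$, these equations determine all bits from those of the atoms. So we
must decide whether, for some $n>B$, they have a solution with $\psi(0)=1$.

For $0\le r<n+B$, let the \emph{column} $c_r$ list the labels $c_r(k)$ of the positions
$kn+r$, with $k$ taken modulo $A$. A sequence of $n+B$ columns arises from a labelling iff
\begin{equation}\label{eq:wrap}
c_{n+r}(k)=c_r(k+1)\qquad\text{for all $r<B$ and all $k$}.
\end{equation}
The equations for a given $r<n$ involve only $c_r,\dots,c_{r+B}$. In terms of these
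columns they depend only on whether $r=0$ and whether $r=n-1$.

A nondeterministic algorithm guesses the columns in order, keeping the first $B$ and the
latest $B+1$ of them. It checks $\psi(0)=1$ and the equations for $r=0,1,\dots$ At some
$r\ge B$ it guesses that $r=n-1$, and finishes by checking~\eqref{eq:wrap}. It does not
store $n$ and needs to count only up to $B$. So it uses space $O(AB|\psi|)$, and
Savitch's theorem completes the proof.
\end{proof}

\subsection{Lower bounds and classification}

\begin{theorem}[Classification by prefixes]\label{thm:prefix}
For every fixed $\pi\in\{\exists,\forall\}^*$ and $O\subseteq\{\vee,\Diamond,\Box\}$, with
numerals in binary, satisfiability for $\EL[\pi,O]$ has the complexity given in
Table~\ref{tab:prefix}. All lower bounds hold over one proposition.
\end{theorem}

\begin{proof}
A prefix either has the form $\exists^k\forall^l$ or contains $\forall\exists$, so the
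table covers all cases. The upper bounds are Propositions~\ref{prop:dz}
and~\ref{prop:upper} and Theorem~\ref{thm:expspace}. Lower bounds persist when operators
or vacuous quantifiers are added. Theorem~\ref{thm:main} thus gives the last row.
Lemmas~\ref{lem:domino}(i), \ref{lem:affine}(i), and~\ref{lem:cells} give the entries
$\Pi^0_1$ and $\Sigma^0_2$.

In the reductions below, diamonds have numeral bounds at most $K$ and are nested at most
two deep. By~\eqref{eq:unfold} they can be replaced by disjunctions at polynomial cost.

\smallskip\noindent\textbf{NP in the first column.}
We use simultaneous incongruences, following Stockmeyer and Meyer~\cite{sm}. For numbers
$c_j<d_j$, where $j<J$, the sentence
\[
\exists y\,\forall x\bigwedge_{j<J}\bigl(p_{Jy+j}\wedge\neg p_{J(d_jx+c_j)+j}\bigr)
\]
is satisfiable iff some $y$ has $y\not\equiv c_j\pmod{d_j}$ for all $j$. Given a graph,
assign the $i$th odd prime $r_i$ to vertex $i$. Exclude the residues $3,\dots,r_i-1$
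modulo $r_i$, and for each edge $\{i,i'\}$ exclude the residues $0,1,2$ modulo
$r_ir_{i'}$. By the Chinese remainder theorem, a suitable $y$ exists iff the graph is
$3$-colourable. The moduli and $J$ are polynomially bounded.

\smallskip\noindent\textbf{NP in the second column.}
With three colours and vertices $0,\dots,n-1$, the sentence
$\bigwedge_{u<n}\f{Cell}_{Ku}\wedge\bigwedge_{\text{edges }\{u,v\}}\f{Pair}({\ne};u,v)$
is satisfiable iff the graph is $3$-colourable.

\smallskip\noindent\textbf{The first three rows of the third column.}
For a term $n$ define
\[
\f{All}(n,\chi):=\Box_{Kn+1}\Diamond_K(p\wedge p_1\wedge\chi).
\]
Within a well-formed cell, $p\wedge p_1$ holds only at the first position. Hence
$\f{All}(n,\chi)$, evaluated at $0$, implies $\chi$ at the start of every well-formed cell
$u\le n$. Conversely, it holds if the cells $0,\dots,n$ are well formed and satisfy $\chi$
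at their starts.

Given $\mathcal D$, use the colours $T\times\{0,1\}$, where the flag $1$ marks the last
column. Put
\[
H'=\{((s,\varepsilon),(t,\delta))\mid\varepsilon=1\text{ or }(s,t)\in H\},\qquad
V'=\{((s,\varepsilon),(t,\varepsilon))\mid(s,t)\in V\}.
\]
For terms $v,n$ let
\begin{align*}
\f{Rect}(v,n):={}&\f{Cell}\wedge
 \f{All}\bigl(n+v+1,\ \f{Cell}_K\wedge\f{Pair}(H';0,1)\bigr)
 \wedge\f{All}\bigl(n,\f{Pair}(V';0,v+2)\bigr)\\
&\wedge\f{All}\bigl(v,\f{In}(T\times\{0\})\bigr)\wedge\f{In}(T\times\{1\})_{K(v+1)}\\
&\wedge\f{In}(I\times\{0\})\wedge\f{In}(G\times\{1\})_{K(n+v+2)}.
\end{align*}
Write $w=v+2$. In a model, the first line makes the cells $0,\dots,n+w$ well formed, by
induction. Select one colour from each. The second line and $V'$ give flag $1$ to exactly
the cells congruent to $w-1$ modulo $w$. The last conjunct then forces $n+w+1=wh$ for
some $h\ge2$. Placing the tile of cell $i+jw$ at $(i,j)$ gives an accepting tiling of the
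$w\times h$ rectangle. Conversely, such a tiling, written row by row, is a model for
$v=w-2$ and $n=w(h-1)-1$.

Now apply Lemma~\ref{lem:domino}(iii) to the polynomial-size sentences
\[
\f{Rect}(w-2,\,w(h-1)-1),\qquad\exists x\,\f{Rect}(w-2,x),\qquad
\exists x\,\exists y\,\f{Rect}(x,y).
\]
They give hardness for NEXPTIME, EXPSPACE, and $\Sigma^0_1$, respectively.
\end{proof}

\begin{corollary}[Validity]\label{cor:validity}
The valid sentences with a fixed prefix $\pi$ and arbitrary quantifier-free part are
recursively enumerable iff $\pi\in\exists^*$ or $\pi=\forall$. Validity is
$\Sigma^0_1$-complete already for $\EL[\exists,\{\vee\}]$.
\end{corollary}

\begin{proof}
Negation dualises the prefix and preserves each of the operator sets
$\{\vee,\Diamond,\Box\}$ and $\{\vee\}$. Apply Theorem~\ref{thm:prefix}.
\end{proof}

\section{Discussion: Remaining Boundaries}

Droste and Zhang suggest studying the oracles that proof systems need on parts of the
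logic. For prefix classes with all operators, the complemented third column of
Table~\ref{tab:prefix} gives the degree of validity, and hence the weakest oracle relative
to which validity is decidable. Corollary~\ref{cor:validity} identifies the classes that
admit a sound and complete effective proof system. It also shows that their existential
fragment has undecidable validity, although its satisfiability problem is in NP.

Three quantitative questions remain. We have not determined the complexity of
$\EL^1[\emptyset]$ beyond decidability. The bounds of Proposition~\ref{prop:upper}(ii)
concern each fixed prefix, and we make no such claim when its length is part of the input.
Finally, the number of negative literals in Theorem~\ref{thm:main} is an absolute
constant, but we do not know its least possible value.

\section{Conclusion}

The $\Sigma^1_1$-completeness of $\EL(\Nat)$ needs only one proposition, conjunction,
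displacement, and the prefix $\forall\exists$. Among prenex sentences, this alternation is
also necessary. With one reusable variable, any one of disjunction, diamond, and box gives
the full complexity, and removing all three gives decidability. When all operators are
kept, the decidable prefixes are exactly the empty one and $\exists$.

\end{document}
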